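# The Cost of Weak Participants in the Convex Combination of Compressed Sensing Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CCCSA framework of Bapat and Chakraborty fuses $L$ sparse recovery algorithms by a random convex combination, hard thresholding and least squares. Its convergence theorem requires every participant to contract the error. We study what happens when some participants are weak, meaning that they may enlarge the error by a factor $a\ge1$. We assume noiseless measurements, a restricted isometry of order $3K$, $K$-sparse outputs, fixed $L$, and the coefficient distribution of the original experiments. At least one participant must meet the original contraction condition. For bounded $a$, exact recovery takes $O(K)$ iterations in expectation. With one weak participant and $L\ge3$, the logarithm of the worst-case expected number of iterations is of order $\log K+\min\{a^2,\sqrt K\}$. With three or more weak participants it is of order $\log K+\min\{a^4,K\log(1+a/\sqrt K)\}$. The lower bounds use specially constructed participants and hold for every such sensing matrix. We also obtain $\exp(\Omega(\sqrt K))$ iterations on Gaussian matrices with order $K\log(N/K)$ rows and large $N/K$, by fusing iterative hard thresholding at level $3K$ with a copy of itself that has wrong gains.**

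***Index Terms*—Compressed sensing, data fusion, convex combination, iteration complexity, lower bounds.**

## I. Introduction

Compressed sensing seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e\in\mathbb R^m$. Common iterative methods are iterative hard thresholding (IHT) [2], compressive sampling matching pursuit (CoSaMP) [3], hard thresholding pursuit (HTP) [4], and the Newton step variants NSIHT and NSHTP [5]. Under the restricted isometry property (RIP), one step of such a method maps an estimate $\mathbf z$ to an estimate $\mathbf s_i$ with

$$\|\mathbf s_i-\mathbf x\|_2\le\alpha_i\|\mathbf z-\mathbf x\|_2+\beta_i\|\mathbf e\|_2. \tag{1}$$

Since the best method depends on the signal, it is natural to fuse several. The schemes FACS [6] and gFACS [7] solve a least squares (LS) problem on the union of the proposed supports. Bapat and Chakraborty [1] introduced the Convex Combination of Compressed Sensing Algorithms (CCCSA), which uses only the $2K$ largest entries of a random convex combination of the estimates. They proved convergence when $3\max_i\alpha_i<\sqrt{1-\delta_{3K}^2}$.

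Their experiments go beyond this theorem. One participant is IHT with stepsize 10, which is far from a contraction, and the fused algorithm still performs well. We ask how far the condition on $\max_i\alpha_i$ can be relaxed before CCCSA becomes slow.

The sharp thresholding inequalities of [8], [9] reduce the constant 3, but the resulting condition still needs every $\alpha_i<1$. The $O(K)$ iteration bounds of [3], [10], [11] concern single algorithms. On the negative side, Blanchard et al. [12, Lemma 1] observed that one arbitrary participant can force a linear combination with known coefficients to take any value. In CCCSA, however, the participants do not know the coefficients and their outputs are sparse. We know of no published iteration bound for CCCSA with non-contractive participants.

**Main Contributions:** Call a participant *strong* if it meets the condition of [1], and *weak* if we only know that $\alpha_i\le a$, where $a\ge1$. We work with noiseless measurements, $K$-sparse outputs, a fixed number $L$ of participants, and the random coefficients used in [1]. Define

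$$F_1=\min\{a^2,\sqrt K\},\qquad F_*=\min\{a^4,\;K\log(1+a/\sqrt K)\}. \tag{2}$$

Theorems 4.1 and 5.1 give the following bounds on the worst-case expected number of iterations for exact recovery. The constant $C$ does not depend on $K$, $a$, $m$ or $N$.

| Weak participants | Lower bound | Upper bound |
|---|---|---|
| one, with $L\ge3$ | $\max\{K,\ C^{-1}\exp(F_1/C)\}$ | $CK\exp(CF_1)$ |
| between $3$ and $L-1$ | $\max\{K,\ C^{-1}\exp(F_*/C)\}$ | $CK\exp(CF_*)$ |

Thus the worst-case time is polynomial in $K$ exactly when $a=O((\log K)^{1/2})$ in the first case, and exactly when $a=O((\log K)^{1/4})$ in the second. A single unrestricted participant costs $\exp(\Theta(\sqrt K))$ iterations. Under $\delta_{4K}\le1/6$, the upper bound gives an $O(K)$ guarantee for the five algorithms and parameter values tested in [1].

The exponent $\sqrt K$ arises as follows. A weak participant cannot predict its coefficient, but it can arrange for a different signal entry to be cancelled at each value of that coefficient. Cancellation to relative accuracy of order $K^{-1/2}$ can be enough for thresholding to remove the entry. So about $\sqrt K$ entries cover most values of the coefficient, and a $K$-sparse signal has room for about $\sqrt K$ such obstacles at successive scales.

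## II. Notations

We write $\|\cdot\|$ for the Euclidean norm and $S=\operatorname{supp}(\mathbf x)$. The restriction of $\mathbf z$ to an index set $U$ is $\mathbf z_U$, and $\overline U$ is the complement of $U$. The operator $H_k$ keeps $k$ entries of largest magnitude, with any fixed rule for ties. The $j$th entry of $\mathbf s_i$ is $s_{ij}$.

We fix $L\ge2$, $\delta\in[0,1)$ and $\alpha>0$ such that

$$\tau:=3\rho\alpha<1,\qquad\text{where }\rho:=(1-\delta^2)^{-1/2}.$$

This is the convergence condition of [1]. The letter $C$ denotes positive constants that depend only on $L,\delta,\alpha$ and may change from line to line.

## III. CCCSA with Weak Participants

A *participant* is a map $Algo_i(\mathbf y,\mathbf A,\mathbf z)$ with $K$-sparse values. It has *factor* $\alpha_i$ if, for some finite $\beta_i$, inequality (1) holds for all $K$-sparse $\mathbf x,\mathbf z$ and all $\mathbf e$. Factor $\infty$ imposes no condition. Strong participants have factor $\alpha$, and weak participants have factor $a\in[1,\infty]$. Table 1 recalls the iteration, with the coefficient distribution of [1, Section V].

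**Table 1: The CCCSA iteration of [1]**

> Start from $\mathbf x^0=\mathbf 0$. For $n=0,1,\dots$:
>
> 1. Compute $\mathbf s_i=Algo_i(\mathbf y,\mathbf A,\mathbf x^n)$ for $i=1,\dots,L$.
> 2. Draw fresh independent $\xi_1,\dots,\xi_L$, uniform on $(0,1]$, and put $c_i=\xi_i/\sum_l\xi_l$.
> 3. Put $\mathbf v=\sum_ic_i\mathbf s_i$ and $U^n=\operatorname{supp}H_{2K}(\mathbf v)$.
> 4. Let $\tilde{\mathbf x}$ minimize $\|\mathbf y-\mathbf A\mathbf z\|$ over $\mathbf z$ supported in $U^n$, and put $\mathbf x^{n+1}=H_K(\tilde{\mathbf x})$.

The density of $\mathbf c$ on the simplex is proportional to $(\max_ic_i)^{-L}$, so it lies between $C^{-1}$ and $C$.

We take $\mathbf y=\mathbf A\mathbf x$ and define the *recovery time* $T=\min\{n:\mathbf x^n=\mathbf x\}$. For a given $\mathbf A$, let $T_f(K,a)$ be the supremum of $\mathbb ET$ over all $K$-sparse $\mathbf x$ and all choices of $f$ weak and $L-f$ strong participants.

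## IV. Convergence Analysis

**Definition 4.1** [13]. *The restricted isometry constant $\delta_k$ is the least $t\ge0$ such that $\big|\|\mathbf A\mathbf z\|^2-\|\mathbf z\|^2\big|\le t\|\mathbf z\|^2$ for all $k$-sparse $\mathbf z$.*

In this section $N\ge3K$ and $\delta_{3K}\le\delta$. We use two known estimates, quoted in [1] as Lemmas 4.1 and 4.2.

**Lemma 4.1** [4], [5], [10].

*(a) If $\mathbf u$ is $k$-sparse, then $\|H_k(\mathbf v)-\mathbf u\|\le\sqrt3\,\|(\mathbf v-\mathbf u)_\Omega\|$, where $\Omega=\operatorname{supp}\mathbf u\cup\operatorname{supp}H_k(\mathbf v)$.*

*(b) If $\mathbf y=\mathbf A\mathbf x$ and $\delta_{K+|U|}\le\delta$, the LS solution on $U$ is within $\rho\|\mathbf x_{\overline U}\|$ of $\mathbf x$.*

Let $M^n=S\setminus U^n$ be the set of missed indices, with $M^{-1}=S$. Lemma 4.1 gives

$$\|\mathbf x^n-\mathbf x\|\le\sqrt3\,\rho\,\|\mathbf x_{M^{n-1}}\|. \tag{3}$$

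### A. Levels and their costs

Assume $\mathbf x\ne\mathbf 0$, and define

$$D_0=\|\mathbf x\|,\qquad D_{k+1}=\max\{\|\mathbf x_M\|:M\subseteq S,\ \|\mathbf x_M\|\le\tau D_k\}.$$

Let $h$ be the first index with $D_h=0$. We bound $h$ by counting scales, in the spirit of [3], [10]. Each $D_k>0$ is the norm of a subvector of $\mathbf x$, so $1\le\sum_{j:|x_j|\le D_k}x_j^2/D_k^2$. Summing over $k$ gives a geometric series for each $j$. Hence

$$h\le K/(1-\tau^2). \tag{4}$$

The *level* of iteration $n$ is the largest $k\le h$ with $\|\mathbf x_{M^{n-1}}\|\le D_k$. Level $h$ implies exact recovery. Put $\varepsilon_k=\tau D_k/\sqrt3$ and $\Lambda=a/\alpha>3$. By (3), at a level $k<h$ the outputs satisfy

$$\|\mathbf s_i-\mathbf x\|\le\varepsilon_k\ \ \text{(strong)},\qquad\|\mathbf s_i-\mathbf x\|\le\Lambda\varepsilon_k\ \ \text{(weak)}. \tag{5}$$

When $k$ is fixed, we write $\varepsilon=\varepsilon_k$ and $r_j=|x_j|/\varepsilon$. For given outputs the next missed set $M$ is random, and we measure it by

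$$Y=\log_2\Big(1+4\big(\|\mathbf x_M\|^2/\varepsilon^2-\tfrac{11}4\big)_+\Big).$$

Let $\Gamma_k$ be the supremum of $\mathbb EY$, and $p_k$ the infimum of $\mathbb P(Y\le1)$, over all $K$-sparse outputs satisfying (5). With $\lambda=1/(2\log_2(1/\tau))$, the *cost* of level $k$ is

$$\chi_k=\log\max\big\{1,\ (\tfrac12+\lambda\Gamma_k)/p_k\big\}.$$

**Lemma 4.2.** *We have $\mathbb ET\le2h\exp\big(\sum_{k<h}\chi_k\big)$. Moreover, $\chi_k=0$ if $\Gamma_k\le1/(4+4\lambda)$.*

*Proof.* The second claim follows from Markov's inequality, which gives $p_k\ge1-\Gamma_k$.

For the first, we may assume that all costs are finite. If $Y\le1$, then $\|\mathbf x_M\|^2\le3\varepsilon^2=\tau^2D_k^2$, so the level rises by at least one. In every case $\|\mathbf x_M\|\le\tau2^{Y/2}D_k\le\tau^{-\lfloor\lambda Y\rfloor}D_k$, so the level falls by at most $\lambda Y$.

Put $\pi_k=\exp(\sum_{l<k}\chi_l)$, which is nondecreasing in $k$, and $\Phi(k)=\sum_{l=k+1}^h\pi_l$. At a level $k<h$, the conditional expected change of $\Phi$ is at most

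$$-p_k\pi_{k+1}+\lambda\Gamma_k\pi_k\le-\pi_k/2\le-1/2.$$

Since $\Phi\ge0$, the expected time to reach level $h$ is at most $2\Phi(0)\le2h\pi_h$. ■

To estimate the costs, let $\phi(r)=\min\{r,r^{-1/2}\}$, with $\phi(0)=0$. The function $\log(1+u)$ is subadditive, and $\log_2(1+4r^2)\le Cr\phi(r)$. Therefore, for any set $Q$,

$$\|\mathbf x_{M\cap Q}\|^2\le\tfrac{11}4\varepsilon^2\quad\Longrightarrow\quad Y\le C\sum_{j\in M\setminus Q}r_j\phi(r_j). \tag{6}$$

For $q>0$ define

$$g_k(q)=q\,\max\Big\{\sum_{j\in P}\phi(r_j):\ P\subseteq S,\ \|\mathbf x_P\|\le(2+\sqrt L)\Lambda\varepsilon_k\Big\}.$$

Let $\tilde g_k(q)$ equal $g_k(q)$ if $g_k(q)>\gamma$, and zero otherwise. The constant $\gamma>0$ is chosen as follows. The next two proofs give bounds $\Gamma_k\le Cg_k(q)$ with $C$ independent of $\gamma$. We take $\gamma$ so small that $C\gamma\le1/(4+4\lambda)$ in both. Under either bound, $\tilde g_k(q)=0$ then implies $\chi_k=0$.

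**Lemma 4.3.** *If at least one participant is strong and $a<\infty$, then*

$$\chi_k\le C\log\big(1+\tilde g_k(2\Lambda/\sqrt K)\big)\le C\log\Lambda.$$

*Proof.* Let participant 1 be strong, and put $q=2\Lambda/\sqrt K$ and $g=g_k(q)$. For $\sigma\in(0,1]$, first draw the coefficients uniformly from the simplex shrunk by the factor $\sigma$ towards its first vertex. Then

$$\mathbf v=\mathbf s_1+\sigma\sum_ic_i'(\mathbf s_i-\mathbf s_1),$$

where $\mathbf c'$ is uniform on the full simplex. Since $\mathbf s_1$ is $K$-sparse and $\|\mathbf v-\mathbf s_1\|\le2\sigma\Lambda\varepsilon$, the $(2K+1)$th largest magnitude in $\mathbf v$ is at most $\theta:=\sigma q\varepsilon$. Hence $|v_j|\le\theta$ for every $j\in M$.

Let $Q=\{j\in S:|x_j|\le\frac32|s_{1j}-x_j|\}$. Then $\|\mathbf x_Q\|^2\le\frac94\varepsilon^2$, and $|s_{1j}|\ge|x_j|/3$ on $S\setminus Q$. Let $P$ consist of the $j\in S\setminus Q$ that are missed for some $\mathbf c'$. Each of them satisfies $|x_j|\le q\varepsilon+\max_i|s_{ij}-x_j|$, so $\|\mathbf x_P\|\le(2+\sqrt L)\Lambda\varepsilon$.

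Condition on the segment from the first vertex to the opposite face that contains $\mathbf c'$. The position $t\in[0,1]$ along it has density at most $L-1$. Along the segment, $v_j$ is affine in $t$, with value $s_{1j}$ at $t=0$.

The set $\{t:|v_j|\le\theta\}$ has length at most $4\theta/|s_{1j}|$. This is trivial if $|s_{1j}|<2\theta$. Otherwise, either the set is empty or the slope has magnitude at least $|s_{1j}|/2$. Thus $j\in P$ is missed with probability at most $C\sigma q/r_j$, and (6) gives $\mathbb EY\le C\sigma g$ under this auxiliary distribution.

Taking $\sigma=1$ and using the upper bound on the density of $\mathbf c$ gives $\Gamma_k\le Cg$. Taking $\sigma=1/(C(1+g))$ with $C$ large, Markov's inequality gives $Y\le1$ on at least half of the shrunken simplex. The lower bound on the density then gives $p_k\ge C^{-1}(1+g)^{-(L-1)}$.

These two estimates prove the first inequality. The second follows because $\phi(r)\le r$ and Cauchy–Schwarz give $g\le Cq\sqrt K\Lambda\le C\Lambda^2$. ■

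Now suppose that only participant $L$ is weak. Put

$$\mathbf b=\mathbf s_L,\qquad B=\operatorname{supp}\mathbf b,\qquad\mathbf w=\frac{\sum_{i<L}\xi_i\mathbf s_i}{\sum_{i<L}\xi_i},\qquad t=\frac{\xi_L}{\sum_{i<L}\xi_i}.$$

Then $\|\mathbf w-\mathbf x\|\le\varepsilon$, and $\mathbf v$ is a positive multiple of $\mathbf w+t\mathbf b$. Let $W$ index the $K+1$ largest magnitudes of $\mathbf w$ outside $B$, and let $\theta$ be the smallest of them.

Call $q$ *admissible at level $k$* if (5) implies $\theta\le q\varepsilon_k$. Every $q\ge1$ is admissible, because $W$ contains an index outside $S$.

**Lemma 4.4.** *Let exactly one participant be weak, with $a\le\infty$. Then $\chi_k\le C\tilde g_k(q)$ for every $q$ admissible at level $k$. Also $\chi_k\le C\log(2K)$.*

*Proof.* Condition on $\xi_1,\dots,\xi_{L-1}$, which fixes $\mathbf w$ and $\theta$. At most $2K$ entries of $\mathbf w+t\mathbf b$ exceed $\theta$ in magnitude. Hence $|w_j+tb_j|\le\theta$ for all $j\in M$.

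If $\theta>0$, the selected support contains at least $K$ indices outside $B$ with $|w_j|\ge\theta$. At most $K-|M|$ of these lie in $S$. Thus $\theta\sqrt{|M|}\le\|\mathbf w_{\overline S}\|$, which also holds if $\theta=0$. For

$$Q=\{j\in S:|x_j|\le\tfrac76(\theta+|w_j-x_j|)\}$$

we obtain

$$\|\mathbf x_{M\cap Q}\|\le\tfrac76\big(\|(\mathbf w-\mathbf x)_{\overline S}\|+\|(\mathbf w-\mathbf x)_S\|\big)\le\tfrac76\sqrt2\,\varepsilon.$$

Since $49/18<11/4$, (6) applies.

If $j\in S\setminus Q$, then $w_j$ has the sign of $x_j$ and $|w_j|-\theta>|x_j|/7$. Such an index can be missed only if $b_j$ has the opposite sign. The set $P$ of these indices therefore satisfies $\|\mathbf x_P\|\le\|\mathbf b-\mathbf x\|\le\Lambda\varepsilon$. An index $j\in P$ is missed only when $\log t$ lies in an interval of length

$$\log\frac{|w_j|+\theta}{|w_j|-\theta}\le\frac{14\theta}{|x_j|}\le\frac{14q}{r_j}.$$

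Put $u=-\log\xi_L$, which differs from $-\log t$ by a constant. By (6), $\int_0^\infty Y\,du\le Cg_k(q)$. Since $u$ has density $\exp(-u)\le1$, we get $\mathbb EY\le Cg_k(q)$. Further, the set $\{u:Y>1\}$ has measure at most $Cg_k(q)$. As the density is decreasing,

$$\mathbb P(Y\le1)\ge\exp(-Cg_k(q)). \tag{7}$$

This proves the first claim.

For the second, taking $q=1$ gives $\Gamma_k\le CK$. The event $\sum_{1<i<L}\xi_i\le\xi_1/K$ has probability at least $\frac12(2KL)^{2-L}$. On this event $\|\mathbf w-\mathbf s_1\|\le2\varepsilon/K$, and hence $\theta\le2\varepsilon/K$ because $\mathbf s_1$ is $K$-sparse. The conditional estimate (7) then applies with $g_k(2/K)\le2$. So $p_k\ge C^{-1}K^{2-L}$, which proves the claim. ■

The next lemma says that a sparse signal cannot have many costly levels.

**Lemma 4.5.** *For each $q>0$, $\ \sum_{k<h}\tilde g_k(q)\le CKq\min\{1,\Lambda^2q\}$.*

*Proof.* Put $\zeta=2q(2+\sqrt L)^2\Lambda^2/\gamma$. In the definition of $g_k(q)$, the indices with $r_j>\zeta$ contribute at most $q\sum_{j\in P}r_j^2/\zeta\le\gamma/2$. Consequently

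$$\tilde g_k(q)\le2q\sum_{j\in S:\ r_j\le\zeta}\phi(r_j).$$

For fixed $j$, the ratio $|x_j|/\varepsilon_k$ grows by a factor of at least $1/\tau$ from each level to the next. The terms belonging to $j$ in the last sum therefore add up, over all levels, to at most $C\min\{1,\zeta\}$. ■

### B. The upper bounds

**Theorem 4.1.** *In the noiseless setting of Section III, let $N\ge3K$, $\delta_{3K}\le\delta$ and $3\rho\alpha<1$. With $F_1$ and $F_*$ as in (2):*

*(i) $T_1(K,a)\le CK\exp(CF_1)$ for $1\le a\le\infty$.*

*(ii) $T_f(K,a)\le CK\exp(CF_*)$ for $f\le L-1$ and $1\le a<\infty$.*

*Proof.* By (4) and Lemma 4.2, it suffices to bound $\sum_k\chi_k$.

*Part (ii).* For $q=2\Lambda/\sqrt K$, Lemma 4.5 gives $\sum_k\tilde g_k(q)\le C\min\{\Lambda\sqrt K,\Lambda^4\}$. Apply Lemma 4.3, once with $\log(1+u)\le u$ and once with Jensen's inequality:

$$\sum_k\chi_k\le C\min\big\{\Lambda^4,\ h\log(1+C\Lambda\sqrt K/h)\big\}\le CF_*.$$

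The last step uses (4) and the fact that $h\log(1+u/h)$ increases with $h$.

*Part (i).* List the $K$ largest magnitudes of $\mathbf x$ in increasing order as $x_1^*\le\dots\le x_K^*$, allowing zeros. We first show that

$$x_i^*\le\varepsilon/\sqrt K\quad\Longrightarrow\quad\theta\le2\varepsilon/\sqrt i. \tag{8}$$

Indeed, at least $i$ indices $j\in W$ then have $|x_j|\le\varepsilon/\sqrt K$, and one of them has $|w_j-x_j|\le\varepsilon/\sqrt i$.

*The bound $Ca^2$.* Assume $a<\infty$ and let $i_0=\lceil K/2\rceil$. If $x_{i_0}^*\le\varepsilon/\sqrt K$, then $q=3/\sqrt K$ is admissible by (8).

If $x_{i_0}^*>2\Lambda\varepsilon/\sqrt K$, then at least $K/2$ entries of $\mathbf x$ exceed this value in magnitude. By (5), $\mathbf b$ vanishes on at most $K/4$ of them. Thus $|B\cap S|\ge K/4$, and so $|W\setminus S|\ge K/4$. It follows that $\theta\le2\varepsilon/\sqrt K$, and $q=3/\sqrt K$ is again admissible.

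At most $C\log\Lambda$ levels fall in neither case, and each costs at most $C\log\Lambda$ by Lemma 4.3. Lemmas 4.4 and 4.5 now give

$$\sum_k\chi_k\le C\Lambda^2+C\log^2\Lambda\le Ca^2.$$

*The bound $C\sqrt K$.* Call a level exceptional if $\varepsilon/\sqrt K<x_i^*\le K^4\varepsilon$ for some $i\in\{1,2,4,\dots\}$ with $i\le K$. There are at most $C\log^2(2K)$ exceptional levels. By Lemma 4.4, their total cost is at most $C\log^3(2K)\le C\sqrt K$.

At any other level, let $i\le K$ be the largest power of two with $x_i^*\le\varepsilon/\sqrt K$, and put $i=1/2$ if there is none. Then $q=2/\sqrt i$ is admissible, and $x_l^*>K^4\varepsilon$ whenever $2i\le l\le K$. Hence

$$\chi_k\le Cg_k(q)\le C\sum_{l=1}^K\frac{\phi(x_l^*/\varepsilon_k)}{\sqrt l}+\frac CK.$$

For each $l$ we have $\sum_k\phi(x_l^*/\varepsilon_k)\le C$. These levels therefore cost at most $C\sum_{l\le K}l^{-1/2}+Ch/K\le C\sqrt K$ in total. ■

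**Corollary 4.1.** *Take the participants tested in [1]: IHT with stepsize 10, HTP with stepsize 1, CoSaMP, and NSIHT and NSHTP with stepsize and perturbation parameter 5. If $\delta_{4K}\le1/6$ and $\mathbf e=\mathbf 0$, then $\mathbb ET\le CK$ for every $K$-sparse $\mathbf x$, with an absolute constant $C$.*

*Proof.* Theorem 4.1 uses (1) only with $\mathbf e=\mathbf 0$. Take $\delta=1/6$. By Lemma 4.1, HTP has factor $\alpha=\sqrt3\rho\delta$, and $3\rho\alpha=18\sqrt3/35<1$.

The same lemma gives the factor $\sqrt3(9+10\delta)$ for IHT. It gives $\sqrt3\rho$ for CoSaMP, whose LS support has size at most $3K$ and contains $\operatorname{supp}\mathbf z$. The matrix $\mathbf I-5(\mathbf A^T\mathbf A+5\mathbf I)^{-1}\mathbf A^T\mathbf A$ has norm at most 4, so NSIHT and NSHTP have factor at most $4\sqrt3\rho$. Apply Theorem 4.1(ii) with $L=5$ and $a=19$. ■

The convergence condition of [1] fails for these participants. Indeed, near a signal with $K$ nonzero entries, IHT with stepsize 10 multiplies the norm of an error supported on $S$ by at least $9-10\delta$. The constant in the corollary is large, and we have not optimized it.

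## V. Lower Bounds and Examples

### A. Both exponents are optimal

**Theorem 5.1.** *In the setting of Section III, let $K\ge6$, $N\ge3K$ and $3\rho\alpha<1$. For every matrix with $\delta_{3K}\le\delta$:*

*(i) $T_1(K,a)\ge\max\{K,\ C^{-1}\exp(F_1/C)\}$ if $L\ge3$ and $1\le a\le\infty$.*

*(ii) $T_f(K,a)\ge\max\{K,\ C^{-1}\exp(F_*/C)\}$ if $3\le f\le L-1$ and $1\le a<\infty$.*

*Together with Theorem 4.1, this gives $\log T_1=\Theta(\log K+F_1)$ and $\log T_f=\Theta(\log K+F_*)$ in these ranges.*

*Proof.* **Step 1: It suffices to define the participants for one signal.** Suppose that $\mathbf s(\mathbf z)$ is $K$-sparse and that $\|\mathbf s(\mathbf z)-\mathbf x\|\le\alpha_i\|\mathbf z-\mathbf x\|$ for a fixed $\mathbf x$ and all $K$-sparse $\mathbf z$. Let the participant return $\mathbf s(\mathbf z)$ when $\mathbf y=\mathbf A\mathbf x$. For other $\mathbf y$, let it return a $K$-sparse minimizer of the residual norm.

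Write $\mathbf y=\mathbf A\mathbf x'+\mathbf e$ with $\mathbf x'$ any $K$-sparse vector. In the first case $\|\mathbf x-\mathbf x'\|\le\|\mathbf e\|/\sqrt{1-\delta}$. In the second case the output is within $2\|\mathbf e\|/\sqrt{1-\delta}$ of $\mathbf x'$. So (1) holds for every $\mathbf x'$ and $\mathbf e$, with $\beta_i=(2+\alpha_i)/\sqrt{1-\delta}$.

**Step 2: The construction.** Put $R=2/\alpha$. The parameters are $\sigma\in(0,1)$, $\eta>0$, and positive integers $d,J,\nu$ with

$$d(1+J\nu)\le K/3. \tag{9}$$

The signal has $d$ layers with disjoint supports. Layer $\ell$ consists of one *marker* entry equal to $R^\ell$ and $J$ *bundles*. Each bundle has $\nu$ entries equal to $R^\ell/\sqrt\nu$, and hence has norm $R^\ell$. Choose disjoint sets $W_1,W_2,W_3$ outside $S$, each of size $\lceil2K/3\rceil$. This is possible since $|S|+|W_i|\le K$ and $N\ge3K$.

The *height* of $\mathbf z$ is the largest $\ell\in\{1,\dots,d\}$ with $\|\mathbf z-\mathbf x\|\ge R^\ell$, and is zero if there is none. The initial point has height $d$. At height zero, all participants return $\mathbf x$. At height $\ell\ge1$, put $\ell^+=\min\{\ell+1,d\}$ and form the outputs as follows.

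- Every participant starts from $\mathbf x$ and, if $\ell\ge2$, deletes the marker of layer $\ell-1$.
- Participant $i\in\{1,2,3\}$ puts the value $\eta R^\ell/\sqrt K$ on each index of $W_i$.
- Participant 3 also multiplies the $j$th bundle of layer $\ell^+$ by $1-1/\sigma_j$, where $\sigma_j=\sigma+(j-1)/J$ and $j=1,\dots,J$.

All outputs are $K$-sparse. The triangle inequality gives the factors

$$\frac\alpha2+\eta\ \ (i=1,2),\qquad\frac\alpha2+\eta+\frac{R\sqrt J}\sigma\ \ (i=3),\qquad\frac\alpha2\ \ (i\ge4). \tag{10}$$

**Step 3: The height drifts upwards.** The deleted marker is zero in $\mathbf v$, and hence in the next iterate. So the height falls by at most one per iteration.

Suppose that $c_1,c_2,c_3\ge\sigma$. Then $\mathbf v$ has at least $2K$ entries of size at least $\sigma\eta R^\ell/\sqrt K$ on $W_1\cup W_2\cup W_3$. Some $j$ satisfies $|c_3-\sigma_j|\le1/J$. On the $j$th bundle of layer $\ell^+$, the entries of $\mathbf v$ have magnitude

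$$\frac{R^{\ell^+}}{\sqrt\nu}\Big|1-\frac{c_3}{\sigma_j}\Big|\le\frac{R^{\ell+1}}{\sigma J\sqrt\nu}.$$

The whole bundle is therefore missed, provided that

$$J\sqrt\nu>X:=\frac{R\sqrt K}{\sigma^2\eta}. \tag{11}$$

The next height is then at least $\ell^+$.

Since $\mathbb P(c_i<\sigma)\le\mathbb P(\xi_i<L\sigma)\le L\sigma$, the condition $c_1,c_2,c_3\ge\sigma$ fails with probability at most $p:=3L\sigma$. Assume $p\le1/4$, and put $V=(2p)^{\ell-d}$ at height $\ell$.

For $0<\ell<d$, the expected next value of $V$ is at most $(2p+\frac12)V\le V$. For $\ell=d$ it is at most $V+\frac12$. Apply optional stopping at the first visit to height zero, which occurs no later than $T$. This gives $(2p)^{-d}\le1+\mathbb ET/2$. Since $(2p)^{-d}\ge2$,

$$\mathbb ET\ge(2p)^{-d}. \tag{12}$$

**Step 4: Choice of parameters.** First take a signal with $K$ markers and no bundles, and let every participant perform only the deletion. All participants are then strong and $T\ge K$. This also proves the theorem when $a$ is below any fixed constant, because $F_1$ and $F_*$ are then bounded.

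Now put $\sigma=1/(12L)$ and assume $a\ge3R/\sigma$. For (i), take $\eta=\alpha/2$. For (ii), take $\eta=a/3$ and assume for the moment that $a\le432L^2R\sqrt K$. In both cases $X\ge1$. Set

$$J=\min\Big\{\Big\lfloor\Big(\frac{\sigma a}{3R}\Big)^2\Big\rfloor,\ \lceil X\rceil\Big\},\qquad\nu=\Big\lfloor\frac{X^2}{J^2}\Big\rfloor+1.$$

Then (11) holds. By (10), all factors are at most $a$. Every participant except the third is strong in case (i), and every participant except the first three is strong in case (ii). A strong participant also qualifies as weak, so the latter covers every $f\ge3$.

We have $1+J\nu\le C(X^2/a^2+X)$. The largest integer $d$ satisfying (9) therefore obeys

$$d+1\ge C^{-1}\min\{a^2\eta^2,\ \eta\sqrt K\}.$$

In case (i) this is at least $F_1/C$. In case (ii) it is at least $C^{-1}\min\{a^4,a\sqrt K\}\ge F_*/C$. If $d\ge1$, then (12) gives $\mathbb ET\ge2^d$. If $d=0$, the exponent is bounded and the bound $T\ge K$ suffices.

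It remains to treat (ii) for $a>432L^2R\sqrt K$. Take $J=\nu=1$, $d=\lfloor K/6\rfloor$, $\eta=a/3$ and $\sigma=6R\sqrt K/a$, and omit the multiplication of bundles. All factors are at most $a$, and $p\le1/4$.

When $c_1,c_2,c_3\ge\sigma$, the entries of $\mathbf v$ on the sets $W_i$ are at least $2R^{\ell+1}$. So layer $\ell^+$ is missed without any cancellation, and (12) still applies. It gives

$$\mathbb ET\ge\Big(\frac a{36LR\sqrt K}\Big)^{\lfloor K/6\rfloor}\ge\exp\big(C^{-1}K\log(1+a/\sqrt K)\big).\qquad■$$

**Remark 5.1.** *The lower bound in part (i) holds for every fixed distribution of $\mathbf c$ with $c_1c_2c_3>0$ almost surely, with constants depending on that distribution. It suffices to choose $\sigma$ with $\mathbb P(\min_{i\le3}c_i<\sigma)\le1/4$. If $c_1,c_2,c_3\ge\sigma$ always, as for constant positive coefficients, the height never falls. Recovery then fails forever in this example once $a$ and $K$ exceed constants.*

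**Remark 5.2.** *With one weak participant, the slowdown comes from mixing at least three estimates at a time. Suppose that each iteration mixes only two participants, with an atomless random ratio. Then $U^n$ is almost surely the union of their supports, and one of the two is strong. So $\|\mathbf x_M\|\le\varepsilon_k$, and $T\le K/(1-\tau^2)$ by (4). The same bound holds for any $f<L$ if $U^n$ is replaced by the union of all supports, as in [6], [7], provided that $\delta_{(L+1)K}\le\delta$.*

### B. An example with IHT and Gaussian measurements

The strong participants in Theorem 5.1 were built for the proof. The same cancellation occurs with an ordinary algorithm, on the Gaussian matrices and $\pm1$ signals used in [1]. In this subsection only, the strong participant has a $3K$-sparse output, which makes $L=2$ sufficient.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $\mathbf A$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge CK\log(2N/K)$ and $N\ge Cm$. Then, with probability at least $1-C\exp(-m/C)$, both statements below hold.*

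*(a) The IHT step $\mathbf s_1=H_{3K}(\mathbf z+\mathbf A^T(\mathbf y-\mathbf A\mathbf z))$ satisfies (1) with $3\alpha_1<\sqrt{1-\delta_{3K}^2}$.*

*(b) For every $S$ of size $K$ there is a diagonal matrix $\boldsymbol\Delta$, supported on $S$, such that noiseless CCCSA with the two participants $\mathbf s_1$ and $\mathbf s_2=\boldsymbol\Delta\mathbf s_1$ has*

$$\mathbb ET\ge\exp\Big(\frac K{24}\sqrt{\frac{\log(N/m)}m}\Big)$$

*for every $\mathbf x$ with support $S$ and nonzero entries $\pm1$.*

*When $m$ is of order $K\log(N/K)$ and $N/K$ is large, this bound is $\exp(\Omega(\sqrt K))$.*

*Proof.* With the stated probability $\delta_{5K}\le1/6$ [13, Theorem 9.2]. Lemma 4.1(a) then gives $\alpha_1=\sqrt3/6$, which proves (a).

Put $\kappa=N/m$ and $\mu=\frac14\sqrt{(\log\kappa)/m}\le1$. We claim that, with probability at least $1-2\exp(-m)$, the columns $\mathbf a_j$ satisfy

$$\#\{j:|\langle\mathbf a_j,\mathbf r\rangle|\ge\mu\|\mathbf r\|\}\ge4m\quad\text{for all }\mathbf r\in\mathbb R^m. \tag{13}$$

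Estimates of this kind are standard for random polytopes (see [14]), and we include the short argument. Take a $1/(3\sqrt\kappa)$-net of the unit sphere with at most $(9\sqrt\kappa)^m$ points. For large $\kappa$ and a fixed net point $\mathbf r_0$, each column independently satisfies $|\langle\mathbf a_j,\mathbf r_0\rangle|\ge\mu+m^{-1/2}$ with probability at least $\kappa^{-1/2}$.

By Chernoff's bound, at least $m\sqrt\kappa/2$ columns do so, except with probability $\exp(-m\sqrt\kappa/8)$. For large $\kappa$, this holds at all net points with probability at least $1-\exp(-m)$. With at least the same probability, the operator norm of $\mathbf A$ is at most $3\sqrt\kappa$. Moving from a unit vector to its net point then changes at most $m$ inner products by more than $m^{-1/2}$. This proves (13).

Put $\omega=\mu/3$. Choose $t_j$, $j\in S$, so that the numbers $\log t_j$ are the midpoints of $K$ equal intervals partitioning $[-K\omega/2,K\omega/2]$. Set $\Delta_{jj}=-1/t_j$. With $t=\xi_2/\xi_1$, the vector $\mathbf v/c_1$ equals $\mathbf s_1$ outside $S$, and has entries $s_{1j}(1-t/t_j)$ on $S$.

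Let the current iterate $\mathbf z$ have error $E=\|\mathbf z-\mathbf x\|\ge1$, as $\mathbf x^0$ does. Apply (13) to $\mathbf r=\mathbf A(\mathbf x-\mathbf z)$. At least $3K$ of the resulting indices lie outside $\operatorname{supp}\mathbf z$. So all $3K$ retained entries of $\mathbf s_1$ have magnitude at least $\mu\sqrt{5/6}\,E$, and at least $2K$ of them lie outside $S$.

If $|\log t|\le K\omega/2$, some $j\in S$ has $|1-t/t_j|\le\omega$. Then

$$|s_{1j}(1-t/t_j)|\le(1+\alpha_1E)\,\omega\le\tfrac23\mu E<\mu\sqrt{5/6}\,E.$$

This index is missed, so the next error is again at least one. Recovery must therefore wait for an iteration with $|\log t|>K\omega/2$. That event has probability exactly $\exp(-K\omega/2)$, which proves (b). ■

## VI. Conclusion

For noiseless measurements, sparse outputs and a fixed number of participants, we have determined the worst-case recovery time of CCCSA up to constants in the exponent. This covers one weak participant among at least three, and between three and $L-1$ weak participants. Bounded expansion factors cost only a constant multiple of $K$ iterations, which supports the robustness observed in [1]. Polynomial time is lost once the factor exceeds the order $(\log K)^{1/2}$ in the first case, or $(\log K)^{1/4}$ in the second.

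For exactly two weak participants, our results only place the time between the lower bound for $F_1$ and the upper bound for $F_*$. The exact order in that case, the dependence on $L$, and the effect of noise remain open.
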